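# When Does an Empty Differential Functional Graph Mean No Difference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential graph of two multivariate Gaussian processes joins two nodes when their conditional cross-covariance function differs between the populations. We ask whether two populations that have the same law at every node, and an empty differential graph, must be equal. The answer depends on the norm $\rho$ of the partial correlation operators, with a sharp threshold at $1/\sqrt3$. For $\rho\le1/\sqrt3$ the populations are equal, for any number of nodes and for infinite dimensional curves. Immediately above this value, a continuum of laws can share all marginals and all conditional cross-covariances. The same constant governs the sample size needed to detect a sparse differential graph among $p$ finite dimensional curves. Order $\log p$ observations suffice below the threshold, while at least order $\sqrt p$ are required above it.

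## 1 Introduction

A Gaussian graphical model records which pairs of variables remain dependent once all the others are known. For a random vector, the edges can be read either from the precision matrix or from the conditional covariances, since the two have the same zeros. For a vector of random functions the covariance operator need not have a bounded inverse, and the graph is usually defined through conditional cross-covariance functions [10, 14].

When two populations are compared, the values of these quantities matter as well as their zeros. Zhao, Wang and Kolar [15] define the *differential graph* as the set of pairs whose conditional cross-covariance function has changed. They estimate it through a difference of precision matrices, under an assumption that links the two objects. Their later paper [16] avoids that assumption by redefining the graph.

We keep the original definition and ask how much it reveals. Suppose that each electrode in an EEG study has the same distribution in two groups, and that the differential graph has no edges. Must the groups have the same joint distribution? Equivalently, is a Gaussian process determined by its marginals and its conditional cross-covariances?

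For other measures of dependence the answer is always yes. The variances and the off-diagonal precision entries determine a covariance matrix [6]. A correlation matrix is also determined by its partial correlations along a vine [8], and by the off-diagonal entries of its logarithm [1]. We know of no corresponding result for conditional covariances given all remaining variables, even for scalar data.

Let $\rho$ be the larger of the norms of the two partial correlation operators. We show that the answer is yes when $\rho\le1/\sqrt3$, and that no larger constant works. For graphs of maximum degree $d\ge4$, the threshold for $\rho^2$ exceeds $1/3$ by an amount of order exactly $1/d$. We also prove a stability inequality whose constant has the optimal order. Finally, we show that the cost of detecting a change jumps at $1/\sqrt3$ from logarithmic to polynomial in $p$.

Several ingredients come from earlier work. We use the correlation operator of [2], under the regularity condition of [13]. Our starting point is the identity between covariance and precision differences that underlies direct estimation [17]. Our test is a block version of the maximum test of [4]. The lower bound uses a standard mixture over random signs [7], and related $\sqrt p$ barriers are known for estimating explained variance [9, 12]. The main new step is a sharp operator inequality, Lemma C.2.

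Section 2 defines the model and the test, and Section 3 states the results. Section 4 gives the examples that establish sharpness, and Section 5 discusses what remains open. The remaining proofs are in the appendix.

We write $\|A\|$, $\|A\|_2$ and $\|A\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $\langle A,B\rangle=\operatorname{tr}(A^*B)$. Let $V=\{1,\dots,p\}$ with $p\ge2$. For a block operator $A=(A_{jl})_{j,l\in V}$, $\operatorname{dg}A$ is its block diagonal part and $A_S$ is its principal submatrix on $S\subseteq V$. We call $A$ *off-diagonal* if $\operatorname{dg}A=0$. The letter $e$ denotes an unordered pair of distinct nodes. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $x_+=\max\{x,0\}$.

## 2 Methodology

### 2.1 Functional differential graphical model

Let $X=(X_1,\dots,X_p)$ and $Y=(Y_1,\dots,Y_p)$ be mean zero Gaussian processes with components in $L^2(\mathcal T)$. Objects defined for $X$ are defined for $Y$ in the same way. For $j\ne l$, let
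$$
C^X_{jl}(t,t')=\operatorname{Cov}\big(X_j(t),X_l(t')\mid \{X_k(\cdot)\}_{k\ne j,l}\big),
$$
which we identify with its integral operator. The graph $G_X$ has an edge wherever $C^X_{jl}\neq0$. Following [15], put $C^\Delta_{jl}=C^X_{jl}-C^Y_{jl}$ and
$$
E_\Delta=\big\{\{j,l\}:\ j\ne l,\ C^\Delta_{jl}\ne0\big\}.
$$

### 2.2 Correlation and partial correlation operators

Let $K^X_j$ be the covariance operator of $X_j$, and let $\mathbb H_j$ be the closure of its range. The cross-covariance of $X_j$ and $X_l$ factors as $(K^X_j)^{1/2}R^X_{jl}(K^X_l)^{1/2}$ for a unique contraction $R^X_{jl}:\mathbb H_l\to\mathbb H_j$ [2], and $R^X_{jj}=I$. In coordinates, $R^X$ is the correlation matrix of all the functional principal component scores.

We will assume that $R^X$ has a bounded inverse $\Theta^X$. The closed span of the standardized scores of any set of nodes then consists of their square summable combinations. The usual Gaussian conditioning formula therefore applies, and for $e=\{j,l\}$ it gives
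$$
C^X_{jl}=(K^X_j)^{1/2}\,\bar C^X_{jl}\,(K^X_l)^{1/2},\qquad \bar C^X_{jl}=\big[(\Theta^X_e)^{-1}\big]_{jl}. \tag{2.1}
$$
Let $\bar C^\Delta$ be the off-diagonal operator with blocks $\bar C^X_{jl}-\bar C^Y_{jl}$.

The *partial correlation operator* is
$$
P^X=I-(N^X)^{-1}\Theta^X(N^X)^{-1},\qquad N^X=(\operatorname{dg}\Theta^X)^{1/2}.
$$
It is self-adjoint and off-diagonal, and by (2.1) its nonzero blocks are the edges of $G_X$. For scalar data its entries are the ordinary partial correlations. We set
$$
\rho=\max\{\|P^X\|,\|P^Y\|\}.
$$

### 2.3 A test for an empty differential graph

Suppose that each curve has dimension at most $M$, and that we observe independent samples of size $n$ from the two populations. Let $\hat K^X_{jl}$ and $\hat K^Y_{jl}$ be the uncentered sample cross-covariance operators. Define
$$
T_n=\max_{j\ne l}\big\|(\hat K^X_{jj})^{-1/2}(\hat K^X_{jl}-\hat K^Y_{jl})(\hat K^X_{ll})^{-1/2}\big\|,
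$$
with inverses taken on the ranges. At level $\alpha$, we declare $E_\Delta\neq\emptyset$ when
$$
T_n>4\zeta,\qquad \zeta=A_0\sqrt{\{M+\log(p/\alpha)\}/n}, \tag{2.2}
$$
where $A_0$ is a sufficiently large absolute constant. The statistic uses two curves at a time and estimates no conditional quantity.

## 3 Theoretical properties

**Assumption 3.1.** The operators $R^X$ and $R^Y$ have bounded inverses, and $R^X-I$ and $R^Y-I$ are Hilbert–Schmidt.

This says that each joint law is equivalent to the product of its marginals [13, Section 4.1]. For finite dimensional curves it only requires the scores to have a nonsingular covariance.

**Assumption 3.2.** The marginals agree: $K^X_j=K^Y_j=K_j$ for every $j\in V$.

Some condition of this kind is needed, since rescaling an isolated node changes no conditional cross-covariance. Under Assumption 3.2, the nonzero blocks of $\bar C^\Delta$ are exactly those indexed by $E_\Delta$.

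Let $d\ge1$ be an upper bound on the degrees of $G_X$. The choice $d=p-1$ is always allowed. Define
$$
\gamma=(1-3\rho^2)_++1/d .
$$

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that, under Assumptions 3.1 and 3.2, the condition $\rho^2\le 1/3+c_0/d$ implies*
$$
\|\bar C^\Delta\|_2\ \lesssim\ \|R^X-R^Y\|_2\ \lesssim\ \gamma^{-1}\|\bar C^\Delta\|_2 . \tag{3.1}
$$
*The same bounds hold with $\Theta^X-\Theta^Y$ in the middle. In particular, if $\rho\le1/\sqrt3$ and $E_\Delta=\emptyset$, then $X$ and $Y$ have the same law.*

The result is global, in that the two laws are not assumed to be close. It needs no sparsity, separability or eigenvalue decay. Assumption 3.2 of [15] postulates a blockwise agreement between conditional covariance differences and precision differences. Theorem 3.1 shows that, after standardization and below the threshold, their total sizes are comparable.

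**Theorem 3.2.** *Let $d\ge4$, $p\ge2d$ and $M\ge1$ be integers, and let $K_1,\dots,K_p$ be any covariance operators of rank at least $M$. There is a family of distinct Gaussian laws, indexed by the linear subspaces of $\mathbb R^M$, with the following properties. Each law satisfies Assumption 3.1, has marginal covariances $K_j$, has maximum degree at most $d$, and has $\|P\|^2<1/3+1/d$. Any two of them have an empty differential graph.*

Thus $1/\sqrt3$ cannot be improved, and for $M\ge2$ there is a continuum of counterexamples. Section 4.2 also shows that the factor $\gamma^{-1}$ in (3.1) has the optimal order for all $d\ge4$ and $0<\rho\le1/\sqrt3$.

We now turn to detection. Fix $\bar\rho>0$, and consider all pairs of laws that satisfy both assumptions, with $\rho\le\bar\rho$, $\|K_j\|\le1$ and $1\le\operatorname{rank}K_j\le M$. For $s\ge1$ and $0<\tau\le1$, we test
$$
H_0:\ E_\Delta=\emptyset\qquad\text{against}\qquad H_1:\ 1\le|E_\Delta|\le s,\quad \min_{\{j,l\}\in E_\Delta}\|C^\Delta_{jl}\|_2\ge\tau .
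$$
Let $n^*$ be the smallest $n$ for which some test has both worst case error probabilities at most $1/4$.

**Theorem 3.3.** *In the following statements, constants with subscript $\bar\rho$ are positive and depend only on $\bar\rho$.*

*(i) Let $\bar\rho<1/\sqrt3$ and $0<\alpha<1$. Both error probabilities of the test (2.2) are at most $\alpha$ when*
$$
n\ \ge\ A_{\bar\rho}\,sM^3\{M+\log(p/\alpha)\}/\tau^2 .
$$
*Conversely, $n^*\gtrsim\tau^{-2}\log p$ when $\tau\le\bar\rho$.*

*(ii) Let $\bar\rho>1/\sqrt3$. If $\tau\le\tau_{\bar\rho}$ and $p\ge p_{\bar\rho}$, then $n^*\ge c_{\bar\rho}\sqrt p$. This holds even if $s=M=1$ and the only pair that may have changed is known in advance.*

For fixed $s$ and $M$ and a fixed small $\tau$, the sample size is therefore of order $\log p$ below the threshold and at least of order $\sqrt p$ above it. Part (i) allows both individual graphs to be complete.

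## 4 Examples

Scalar examples become functional ones when each variable is multiplied by a fixed function of unit norm.

### 4.1 Three nodes

Take three standard normal variables with common correlation $r\in(0,1)$. Every conditional covariance equals $r-r^2$. Populations with $r=0.1$ and $r=0.9$ therefore have equal marginals and an empty differential graph.

Here $\|P\|=2r/(1+r)$. Pairing a small $r$ with $1-r$ shows that Theorem 3.1 needs its bound on both populations. Every such pair with $r\ne1/2$ has $\rho>2/3$, so reaching $1/\sqrt3$ takes a different construction.

### 4.2 Examples at the threshold

This subsection proves Theorem 3.2. Let $m=4^q$ with $q\ge1$, let $J$ be the $4\times4$ matrix of ones, and set
$$
Q_0=(J/2-I)^{\otimes q},\qquad Q=\begin{pmatrix}0&Q_0\\Q_0&0\end{pmatrix}.
$$
The matrix $Q$ is symmetric with zero diagonal. Each row has $m$ nonzero entries, all equal to $\pm m^{-1/2}$. Moreover $Q^2=I$ and $Q\mathbf 1=\mathbf 1$.

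Let $\Lambda$ be a symmetric $M\times M$ matrix with $\|\Lambda\|<1$. Give the first $M$ standardized scores of the first $2m$ nodes the correlation matrix $I+Q\otimes\Lambda$. Make all other scores independent of these and of each other. The marginal covariances are then the prescribed $K_j$. On the dependent scores,
$$
\Theta=(I-Q\otimes\Lambda)\{I\otimes(I-\Lambda^2)^{-1}\},\qquad P=Q\otimes\Lambda .
$$
By (2.1),
$$
\bar C_{jl}=Q_{jl}\,\psi(\Lambda),\qquad \psi(r)=\frac{r(1-r^2)}{1-r^2/m}. \tag{4.1}
$$

With $z=r^2$, we have
$$
\psi'(r)=\frac{1-3z+(z+z^2)/m}{(1-z/m)^2}.
$$
The numerator is strictly decreasing on $[0,1]$, positive at $z=1/3$ and negative at $z=1/2$. Hence $\psi$ increases up to a point $r_*$ and then decreases, and
$$
\frac13<r_*^2<\frac13+\frac1{4m}. \tag{4.2}
$$
For $m=4,16,64$ the values of $r_*$ are about $0.614$, $0.586$ and $0.579$, compared with $1/\sqrt3\approx0.577$.

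Let $m$ be the largest power of $4$ not exceeding $d$, so that $4m>d$. Choose $r_1<r_*<r_2$ close to $r_*$ with $\psi(r_1)=\psi(r_2)$ and $r_2^2<1/3+1/d$. For an orthogonal projection $\Pi$ on $\mathbb R^M$, take $\Lambda=r_1\Pi+r_2(I-\Pi)$. Different projections give different laws, but $\psi(\Lambda)=\psi(r_1)I$ for all of them. This proves Theorem 3.2. ∎

The same family shows that (3.1) is sharp. For $0<\rho\le1/\sqrt3$, compare $\Lambda=\rho I$ with $\Lambda=rI$ and let $r\uparrow\rho$. Then
$$
\|R^X-R^Y\|_2/\|\bar C^\Delta\|_2\ \longrightarrow\ 1/\psi'(\rho)\ \asymp\ \gamma^{-1}.
$$

The precision matrices for $\Lambda=r_1I$ and $\Lambda=r_2I$ differ on every edge. So finite dimensionality alone does not make $E_\Delta$ equal to the support of the precision difference, contrary to the remark after Theorem 3.1 in [15].

## 5 Discussion

When $\rho\le1/\sqrt3$, comparing the marginals and the conditional cross-covariances amounts to comparing the whole populations. Under stronger dependence, an empty differential graph is compatible with a change in every nonzero correlation.

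Three questions about detection remain open here. We have not determined $n^*$ at $\bar\rho=1/\sqrt3$ itself. Above the threshold we prove only a lower bound. Below it, we do not claim that the dependence on $s$ and $M$ is optimal. Theorem 3.3 also concerns only the presence of a change, and it does not address recovery of the changed edges.

## A Derivation of the basic identity

Throughout this section, Assumptions 3.1 and 3.2 hold and $\rho\le3/5$. We drop the superscript $X$ and mark the objects of $Y$ with a prime.

**Normalization.** Put $\Sigma=(I-P)^{-1}=NRN$, whose spectrum lies in $[5/8,5/2]$. For $|x|\le\rho$ we have $1+x\le(1-x)^{-1}\le(1+x)/(1-\rho^2)$. Since $\operatorname{dg}P=0$, it follows that
$$
I\preceq N_{jj}^2=\Sigma_{jj}\preceq(1-\rho^2)^{-1}I. \tag{A.1}
$$
Define the Hilbert–Schmidt operators
$$
D=N(R-R')N',\qquad B=N^{-1}(\Theta'-\Theta)N'^{-1},\qquad F=N\bar C^\Delta N'.
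$$
They need not be self-adjoint. From $R-R'=R(\Theta'-\Theta)R'$ and $R_{jj}=R'_{jj}=I$, we get
$$
D=\Sigma B\Sigma',\qquad \operatorname{dg}D=0. \tag{A.2}
$$
In particular,
$$
\|B\|_2\asymp\|D\|_2\asymp\|R-R'\|_2\asymp\|\Theta-\Theta'\|_2,\qquad \|F\|_2\asymp\|\bar C^\Delta\|_2. \tag{A.3}
$$

**Functional calculus.** The maps $A\mapsto PA$ and $A\mapsto AP'$ are commuting self-adjoint operators on the space of Hilbert–Schmidt operators. We use their joint functional calculus, as in the theory of double operator integrals [3]. For a continuous real function $\varphi(x,y)$ on $[-\rho,\rho]^2$, write $\varphi[A]$ for its action on $A$, so that $x[A]=PA$ and $y[A]=AP'$.

Let $h$ be block diagonal and Hilbert–Schmidt. The spectral theorem gives a positive measure $\mu$ on the square such that
$$
\langle\varphi[h],\chi[h]\rangle=\int\varphi\chi\,d\mu
$$
for all continuous $\varphi$ and $\chi$. For each pair $e$, the same construction with $P_e$, $P'_e$ and $h_e$ gives a calculus $\varphi_e[\cdot]$ and a measure $\mu_e$ of mass $\|h_e\|_2^2$.

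If $\ell$ is a linear form in $(x,y)$, then $\ell[h]$ is off-diagonal and $(\ell[h])_e=\ell_e[h_e]$. Hence, for linear forms $\ell$ and $\tilde\ell$,
$$
\int\ell\,d\mu=0,\qquad \int\ell\tilde\ell\,d\mu=\sum_e\int\ell\tilde\ell\,d\mu_e. \tag{A.4}
$$

On a pair of nodes, multiplication by $P_e$ or $P'_e$ exchanges block diagonal and off-diagonal operators. So $\varphi_e$ preserves these two subspaces when $\varphi(-x,-y)=\varphi(x,y)$, and exchanges them when $\varphi(-x,-y)=-\varphi(x,y)$.

We abbreviate
$$
a=x+y,\quad b=x-y,\quad t=xy,\quad w=\frac t{1+t},\quad f=\frac1{(1-x)(1-y)}=\frac1{1-a+t}. \tag{A.5}
$$
Let $\mathcal Eh$ be the off-diagonal operator defined by $(\mathcal Eh)_e=(aw)_e[h_e]$ for every $e$. Since $|w|\le9/16$ and $|a|\le6/5$, (A.4) gives
$$
\|\mathcal Eh\|_2\le\tfrac9{16}\|a[h]\|_2\le\|h\|_2. \tag{A.6}
$$

**The identity.** Now take $h=\operatorname{dg}B$. For every pair $e$,
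$$
f_e[B_e]=(I-P_e)^{-1}B_e(I-P'_e)^{-1}=N_e\{\Theta_e^{-1}-(\Theta'_e)^{-1}\}N'_e .
$$
By (2.1), the off-diagonal part of the right side is $F_e$. Write $f=(1+t+a)/\{(1-x^2)(1-y^2)\}$ and separate its even and odd parts. This gives
$$
F_e=\Big(\frac{1+t}{(1-x^2)(1-y^2)}\Big)_e[B_e-h_e]+\Big(\frac{a}{(1-x^2)(1-y^2)}\Big)_e[h_e].
$$
Solving for $B_e-h_e$ and using $-a/(1+t)=-a+aw$, we obtain
$$
B=h-Ph-hP'+\mathcal Eh+Z,\qquad Z_e=\Big(\frac{(1-x^2)(1-y^2)}{1+t}\Big)_e[F_e]. \tag{A.7}
$$
The last multiplier is even and lies between two positive absolute constants. Thus $Z$ is off-diagonal, is supported on $E_\Delta$, and satisfies $\|Z\|_2\asymp\|\bar C^\Delta\|_2$.

Define a linear map on block diagonal Hilbert–Schmidt operators by
$$
\Phi h=\operatorname{dg}\{\Sigma(h-Ph-hP'+\mathcal Eh)\Sigma'\}.
$$
Its norm is bounded by an absolute constant. For $h=\operatorname{dg}B$, (A.2) and (A.7) give the exact equation
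$$
\Phi h=-\operatorname{dg}(\Sigma Z\Sigma'). \tag{A.8}
$$

## B Proof of theoretical properties

### B.1 Proof of Theorem 3.1

Take $c_0$ from Lemma C.2, which ensures $\rho\le3/5$, and let $h=\operatorname{dg}B$. That lemma and (A.8) give
$$
\gamma\|h\|_2^2\lesssim\langle h,\Phi h\rangle\lesssim\|h\|_2\|Z\|_2 .
$$
Since $\gamma\le2$, (A.6) and (A.7) imply $\|B\|_2\lesssim\gamma^{-1}\|Z\|_2$. They also imply $\|Z\|_2\lesssim\|B\|_2$, because $\|h\|_2\le\|B\|_2$. The stated bounds follow from (A.3).

If $E_\Delta=\emptyset$, then $R=R'$. The marginal covariances also agree, so the two Gaussian laws coincide. ∎

### B.2 Proof of Theorem 3.3(i)

**Upper bound.** The norm in the definition of $T_n$ equals
$$
\sup_{u,v}\frac{\langle u,(\hat K^X_{jl}-\hat K^Y_{jl})v\rangle}{\langle u,\hat K^X_{jj}u\rangle^{1/2}\langle v,\hat K^X_{ll}v\rangle^{1/2}},
$$
over nonzero $u\in\mathbb H_j$ and $v\in\mathbb H_l$. It is unchanged when the same invertible map is applied to a node in both samples. We may therefore compute $T_n$ from the standardized scores.

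For a centered Gaussian vector in $\mathbb R^q$ with covariance $\Gamma$, the sample covariance satisfies
$$
\|\hat\Gamma-\Gamma\|\lesssim\|\Gamma\|\big\{\sqrt{(q+z)/n}+(q+z)/n\big\}
$$
with probability at least $1-2\exp(-z)$ [11, Theorem 4.6.1]. Apply this to every pair of nodes in both samples, with $q\le2M$, $\|\Gamma\|\le2$ and $z=\log(2p^2/\alpha)$. With probability at least $1-\alpha$, all these errors are at most $\zeta$. The sample size condition ensures $\zeta\le1/2$. We work on this event.

Under $H_0$, Theorem 3.1 gives $R=R'$, so $T_n\le2\zeta/(1-\zeta)\le4\zeta$.

Under $H_1$, let $s_0=|E_\Delta|$. Since $\|K_j\|\le1$, we have $\|\bar C^\Delta\|_2\ge\sqrt{s_0}\,\tau$. With $S$ as in Lemma C.3,
$$
\beta:=\max_{j\ne l}\|R_{jl}-R'_{jl}\|\ \ge\ \frac{\|(R-R')_S\|_2}{|S|\sqrt M}\ \ge\ \frac{c_{\bar\rho}\,\tau}{\sqrt{sM^3}} .
$$
For $A_{\bar\rho}$ large enough this exceeds $8\zeta$. Then $T_n\ge\frac23(\beta-2\zeta)>4\zeta$.

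**Lower bound.** Under the null, let both laws be $N(0,I_p)$. Under the alternative, let $Y$ have correlation $\tau$ on one pair, chosen uniformly from $\lfloor p/2\rfloor$ disjoint pairs. Then $\rho=\tau$, and the only differential edge has strength $\tau$. The $\chi^2$ divergence of this mixture from the null is
$$
\{(1-\tau^2)^{-n}-1\}/\lfloor p/2\rfloor .
$$
Errors of at most $1/4$ require total variation distance at least $1/2$, and hence $\chi^2\ge1$. Therefore $n\gtrsim\tau^{-2}\log p$. ∎

### B.3 Proof of Theorem 3.3(ii)

We attach two nodes weakly to many copies of the example in Section 4.2. Constants in this proof depend only on $\bar\rho$.

By (4.2), we can fix $m$ and $0<r_1<r_*<r_2<\min\{\bar\rho,1\}$ with $\psi(r_1)=\psi(r_2)$. Note that $\psi'(r_2)\neq0$. Put $L=\lfloor(p-2)/(2m)\rfloor$ and $\varepsilon=1/(2mL)$.

**A family of laws.** Given $r\in(0,1)$, $k\ge0$ and $\sigma\in\{\pm1\}^L$, define $\delta$ by $\delta/(1-\delta)=2k(1+r)\varepsilon$. Nodes 1 and 2 carry independent standard normal variables $\xi_1$ and $\xi_2$. There are $L$ groups of $2m$ nodes, and group $i$ carries the vector
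$$
\sqrt{1-\delta}\,\eta_i+\sigma_i\sqrt{\delta/2}\,(\xi_1+\xi_2)\mathbf 1,\qquad \eta_i\sim N(0,I+rQ). \tag{B.1}
$$
The $\eta_i$ are independent of each other and of $\xi_1,\xi_2$. Any remaining nodes are independent standard normal. Call this law $\mathbb P(r,k,\sigma)$. All its variances equal one.

The precision matrix can be read from the density. It vanishes between different groups and equals $(1-\delta)^{-1}(I+rQ)^{-1}$ within a group. For a node $l$ in group $i$,
$$
\Theta_{11}=\Theta_{22}=1+k,\qquad\Theta_{12}=k,\qquad \Theta_{1l}=\Theta_{2l}=-\sigma_i\Big\{\frac{k\varepsilon}{(1-\delta)(1+r)}\Big\}^{1/2}.
$$
Hence $P_{1l}^2=P_{2l}^2=k\varepsilon(1-r)/(1+k)$. There are $1/\varepsilon$ nodes in the groups, so
$$
\|P\|\le r+k+\sqrt{2k}. \tag{B.2}
$$

Let $\chi(r)=(1-r)^2(1+r)$, and define
$$
\Psi_\varepsilon(r,k)=(\Psi^{(1)}_\varepsilon,\Psi^{(2)}_\varepsilon)=(1-\delta)\Big(\psi(r),\ \frac{k\,\chi(r)}{\{1+k-k\varepsilon(1-r)\}^2}\Big).
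$$
For scalar variables, $C_{jl}=-\Theta_{jl}/(\Theta_{jj}\Theta_{ll}-\Theta_{jl}^2)$. For $j\ne l$ in group $i$, this gives
$$
C_{jl}=Q_{jl}\Psi^{(1)}_\varepsilon,\qquad C_{1l}=C_{2l}=\sigma_i\big(\varepsilon\Psi^{(2)}_\varepsilon\big)^{1/2},\qquad C_{12}=-\frac k{1+2k}. \tag{B.3}
$$
All other conditional covariances vanish.

**An alternative with exactly one edge.** Fix $k_2\in(0,1)$ with $r_2+k_2+\sqrt{2k_2}<\bar\rho$. On $(0,1)$, the function $\chi$ is strictly decreasing and $k/(1+k)^2$ is strictly increasing. So there is a $k_1\in(0,k_2)$ with $\Psi_0(r_1,k_1)=\Psi_0(r_2,k_2)$.

The Jacobian of $\Psi_0$ at $(r_2,k_2)$ is triangular with nonzero diagonal. By the implicit function theorem, for large $p$ there is a point
$$
(\tilde r,\tilde k)=(r_2,k_2)+O(\varepsilon)\qquad\text{with}\qquad \Psi_\varepsilon(\tilde r,\tilde k)=\Psi_\varepsilon(r_1,k_1).
$$
Let $X\sim\mathbb P(r_1,k_1,\sigma)$ and $Y\sim\mathbb P(\tilde r,\tilde k,\sigma)$. For large $p$ and every $\sigma$, (B.2) and (B.3) show that $\rho\le\bar\rho$, that $E_\Delta=\{\{1,2\}\}$, and that
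$$
|C^\Delta_{12}|\ge\tau_{\bar\rho}:=\frac12\Big(\frac{k_2}{1+2k_2}-\frac{k_1}{1+2k_1}\Big)>0 .
$$
Let $\mathbb Q_1$ be the law of all $2n$ observations when $\sigma$ is drawn once, uniformly at random.

For the null, take $X\sim\mathbb P(r_1,0,\sigma)$ and $Y\sim\mathbb P(r_2,0,\sigma)$. These laws do not depend on $\sigma$, and they satisfy $H_0$. Let $\mathbb Q_0$ be the resulting law of the data.

**Distance between the hypotheses.** Let $\mathbb Q$ be obtained from $\mathbb Q_1$ by deleting the second summand in (B.1). Under $\mathbb Q$ and $\mathbb Q_0$ the groups are independent, and their covariances differ by $O(\varepsilon)$. Hence
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_0)=O(nL\varepsilon^2)=O(n/p).
$$

Next, condition on all observations of nodes 1 and 2, which have the same law under $\mathbb Q_1$ and $\mathbb Q$. The groups are then independent under both laws. After whitening, the data of one group have law $N(0,I)$ under $\mathbb Q$ and $\frac12N(v,I)+\frac12N(-v,I)$ under $\mathbb Q_1$, where
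$$
|v|^2=\frac1L\sum_{i=1}^n\big\{k_1(X_{i1}+X_{i2})^2+\tilde k\,(Y_{i1}+Y_{i2})^2\big\}.
$$
Their $\chi^2$ divergence is $\cosh(|v|^2)-1$. Their Kullback–Leibler divergence is thus at most $\log\cosh(|v|^2)\le|v|^4/2$. It follows that
$$
\mathrm{KL}(\mathbb Q_1\|\,\mathbb Q)\le L\,\mathbb E|v|^4/2=O(n^2/p).
$$
By Pinsker's inequality, the total variation distance between $\mathbb Q_1$ and $\mathbb Q_0$ is $O(n/\sqrt p)$. It must be at least $1/2$ for both errors to be at most $1/4$. ∎

## C Lemmas in the proof of theoretical properties

We use the abbreviations (A.5), together with
$$
H=1-tf+\tfrac34a,\qquad g=f-3-\tfrac94a .
$$
The coefficients are chosen so that $H$ and $g$ vanish at $x=y=\pm1/\sqrt3$. These are the limiting spectral points of the examples in Section 4.2.

**Lemma C.1.**

*(i) If $|x|,|y|\le3/5$, then $a^2\big(\frac94w-8w^2\big)\ge\frac13t_+^2-\frac16b^2$.*

*(ii) If $|x|,|y|\le1/\sqrt3$, then $H-\frac16b^2-\frac1{32}g^2\ge\frac1{15}(1-3t)$.*

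*Proof.* (i) Suppose first that $t\ge0$. Then $25t/34\le w\le9/34$, so $\frac94-8w\ge\frac18$. Since $a^2\ge4t$, the left side is at least $25t^2/68\ge t^2/3$.

Suppose next that $t<0$. By symmetry we may take $y=-\theta x$ with $0<\theta\le1$. With $c=9/25$ we have $|w|\le c\theta/(1-c\theta)$, and so
$$
\tfrac94|w|+8w^2\le\frac{c\theta\,(\frac94+\frac{23}4c\theta)}{(1-c\theta)^2}\le\frac{81}{100}\,\frac{\theta(1+\theta)}{(1-c\theta)^2}.
$$
Since $a^2=b^2(1-\theta)^2/(1+\theta)^2$, it follows that
$$
a^2\big(\tfrac94|w|+8w^2\big)\le\frac{81}{100}\,\frac{\theta(1-\theta)^2}{(1+\theta)(1-c\theta)^2}\,b^2 .
$$
We have $\theta(1-\theta)^2\le4/27$. The function $(1+\theta)(1-c\theta)^2$ is log-concave and exceeds $4/5$ at both ends of $[0,1]$, so it exceeds $4/5$ throughout. The right side is therefore at most $0.15\,b^2\le b^2/6$.

(ii) Put $\rho_0=1/\sqrt3$ and $u=1-3t\in[0,2]$. Expanding with $1/f=1-a+t$ and $a^2=b^2+4t$ gives
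$$
H=f\big\{u(1-a/4)-\tfrac34b^2\big\},\qquad g=uf-3H. \tag{C.1}
$$
The inequalities $(\rho_0-x)(\rho_0+y)\ge0$ and $(\rho_0+x)(\rho_0-y)\ge0$ give $b^2\le u^2/3$. If $u=0$, then $b=H=g=0$ and the claim holds. Assume from now on that $u>0$.

A function that is affine in each of $x$ and $y$ attains its extremes at the corners of the square. At the corners, $(a,t)$ equals $(\pm2\rho_0,1/3)$ or $(0,-1/3)$. Checking these points shows that
$$
1/f\le\tfrac52,\qquad 3/f-u=2-3a+6t\ge0,\qquad 3-a+3t\ge2 .
$$
In particular $uf\le3$, and $b^2\le\frac23u\le\frac53uf$.

Let $\kappa=H/(uf)$. By (C.1) and $b^2\le u^2/3$,
$$
\tfrac12\le\tfrac14(3-a+3t)=1-\tfrac a4-\tfrac u4\le\kappa\le1-\tfrac a4\le\tfrac43 .
$$
Also $g^2=(uf)^2(3\kappa-1)^2\le3uf(3\kappa-1)^2$. Therefore
$$
H-\tfrac16b^2-\tfrac1{32}g^2\ \ge\ uf\Big\{\kappa-\tfrac5{18}-\tfrac3{32}(3\kappa-1)^2\Big\}.
$$
The expression in braces is concave in $\kappa$, and it exceeds $0.19$ at both $\kappa=1/2$ and $\kappa=4/3$. The right side is thus at least $uf/6\ge u/15$. ∎

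**Lemma C.2.** *There is an absolute constant $c_0\in(0,1/50]$ such that, if $\rho^2\le1/3+c_0/d$, then*
$$
\langle h,\Phi h\rangle\gtrsim\gamma\|h\|_2^2
$$
*for every block diagonal Hilbert–Schmidt operator $h$.*

*Proof.* The bound on $c_0$ gives $\rho\le3/5$. Normalize so that $\|h\|_2=1$. Since $f[h]=\Sigma h\Sigma'$,
$$
\langle h,\Phi h\rangle=\int f(1-a)\,d\mu+\langle f[h],\mathcal Eh\rangle .
$$
We have $f(1-a)=1-tf$, and $\int a\,d\mu=0$ by (A.4). So the first term equals $\int H\,d\mu$.

For the second term, write $f=3+\frac94a+g$ and note that $\langle h,\mathcal Eh\rangle=0$. Then
$$
\begin{aligned}
\langle f[h],\mathcal Eh\rangle
&\ge\tfrac94\langle a[h],\mathcal Eh\rangle-8\|\mathcal Eh\|_2^2-\tfrac1{32}\|g[h]\|_2^2\\
&=\sum_e\int a^2\big(\tfrac94w-8w^2\big)\,d\mu_e-\tfrac1{32}\int g^2\,d\mu\\
&\ge\tfrac13\sum_e\int t_+^2\,d\mu_e-\int\big(\tfrac16b^2+\tfrac1{32}g^2\big)\,d\mu .
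\end{aligned}
$$
The last step uses Lemma C.1(i), and then (A.4) to pass from the measures $\mu_e$ to $\mu$ in the $b^2$ term.

Both sides of Lemma C.1(ii) are Lipschitz on $[-3/5,3/5]^2$. That inequality therefore holds on $[-\rho,\rho]^2$ up to an error $A_1(\rho^2-1/3)_+$, with $A_1$ absolute.

Put $\bar t=\int t\,d\mu=\sum_e\int t\,d\mu_e$, so that $\bar t\le\rho^2$. If $e$ is not an edge of $G_X$, then $P_e=0$ and $t=0$ almost everywhere for $\mu_e$. The measures $\mu_e$ of the edges have total mass at most $d$. The Cauchy–Schwarz inequality gives $\sum_e\int t_+^2\,d\mu_e\ge\bar t_+^{\,2}/d$. Altogether,
$$
\langle h,\Phi h\rangle\ \ge\ \frac{\bar t_+^{\,2}}{3d}+\frac{1-3\bar t}{15}-A_1\big(\rho^2-\tfrac13\big)_+ .
$$
If $\bar t\le1/6$, the first two terms sum to at least $1/30$. Otherwise they sum to at least $1/(108d)+(1-3\rho^2)/15$. In both cases the claim follows for $c_0$ small enough. ∎

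The last lemma shows that a sparse differential graph changes the correlations within a small set of nodes. Its first step approximates an inverse by a polynomial, in the spirit of [5].

**Lemma C.3.** *Suppose that Assumptions 3.1 and 3.2 hold, that $\rho\le\bar\rho<1/\sqrt3$, that $\dim\mathbb H_j\le M$ for all $j$, and that $|E_\Delta|=s_0\ge1$. Then there is a set $S\subseteq V$ with $|S|\le A_{\bar\rho}\,s_0M$ and*
$$
\|(R-R')_S\|_2\gtrsim\|\bar C^\Delta\|_2 .
$$

*Proof.* Write $|A|_1=\sum_{j,l}\|A_{jl}\|_1$. We use the standard inequalities $|\operatorname{dg}A|_1\le\|A\|_1\le|A|_1$.

*Step 1: approximate sparsity.* Let $h$ be block diagonal. We have $(\mathcal Eh)_e=(a/(1+t))_e[P_eh_eP'_e]$. Expanding $1/(1+t)$ in powers of $t$ gives, for $e=\{j,l\}$,
$$
\|(\mathcal Eh)_e\|_1\le\frac{2\rho}{1-\rho^2}\big(\|P_{jl}h_{ll}P'_{lj}\|_1+\|P_{lj}h_{jj}P'_{jl}\|_1\big).
$$
For fixed $l$, the operators $P_{jl}h_{ll}P'_{lj}$ are the diagonal blocks of $Ph_{ll}P'$, where $h_{ll}$ is padded with zeros. Their trace norms therefore sum to at most $\rho^2\|h_{ll}\|_1$. Since $|\mathcal Eh|_1=\sum_e\|(\mathcal Eh)_e\|_1$, we conclude that
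$$
|\mathcal Eh|_1\le|h|_1,\qquad |\Phi h|_1\lesssim|h|_1. \tag{C.2}
$$

Now take $h=\operatorname{dg}B$, and let $z=-\operatorname{dg}(\Sigma Z\Sigma')$, so that $\Phi h=z$. The rank of $Z$ is at most $2s_0M$. Thus $\|z\|_2\lesssim\|Z\|_2$ and $|z|_1\lesssim\sqrt{s_0M}\,\|Z\|_2$.

The map $\Phi$ is bounded, and Lemma C.2 applies with $\gamma\ge1-3\bar\rho^2$. Hence $I-\omega\Phi$ is a strict contraction in the Hilbert–Schmidt norm for a small $\omega>0$. Both $\omega$ and the contraction factor depend only on $\bar\rho$. We can then write $h=\omega\sum_{i\ge0}(I-\omega\Phi)^iz$.

Fix $\epsilon\in(0,1)$. Truncating the series and using (C.2) gives a block diagonal $\tilde h$ with
$$
\|h-\tilde h\|_2\le\epsilon\|Z\|_2,\qquad |\mathcal E\tilde h|_1\le|\tilde h|_1\le A\sqrt{s_0M}\,\|Z\|_2,
$$
where $A$ depends only on $\bar\rho$ and $\epsilon$.

*Step 2: the set $S$.* Let $k=\lceil A^2s_0M/\epsilon^2\rceil$. Select the $k$ blocks of $\tilde h$ and the $k$ blocks of $\mathcal E\tilde h$ with the largest Hilbert–Schmidt norms, or all blocks if there are fewer. Let $S$ consist of their indices and the endpoints of $E_\Delta$. Then $|S|\le3k+2s_0$.

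If a nonnegative sequence has sum $\lambda$, deleting its $k$ largest terms leaves Euclidean norm at most $\lambda/\sqrt k$. Together with (A.6), this shows that the parts of $h$ and of $U:=\mathcal Eh+Z$ outside $S\times S$ each have Hilbert–Schmidt norm at most $2\epsilon\|Z\|_2$.

*Step 3: the change is visible on $S$.* By (A.2) and (A.7),
$$
D=h\Sigma'+\Sigma h+\Sigma(U-h)\Sigma'.
$$
Define
$$
W=(\Sigma_S)^{-1}h_S+h_S(\Sigma'_S)^{-1}-h_S+U_S .
$$
Step 2 gives $\|D_S-\Sigma_SW\Sigma'_S\|_2\lesssim\epsilon\|Z\|_2$. Hence $\|W\|_2\lesssim\|D_S\|_2+\epsilon\|Z\|_2$.

By the Schur complement formula and (A.1), we have $[(\Sigma_S)^{-1}]_{jj}\succeq(\Sigma_{jj})^{-1}\succeq\frac23I$, and likewise for $\Sigma'$. Since $U_S$ is off-diagonal,
$$
\langle h_S,W\rangle\ge\big(\tfrac23+\tfrac23-1\big)\|h_S\|_2^2 .
$$
So $\|h_S\|_2\le3\|W\|_2$, and the definition of $W$ then gives $\|U_S\|_2\lesssim\|W\|_2$.

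Finally, $Z$ is supported on $S\times S$. Using (A.6),
$$
\|Z\|_2\le\|U_S\|_2+\|h\|_2\le\|U_S\|_2+\|h_S\|_2+2\epsilon\|Z\|_2\lesssim\|D_S\|_2+\epsilon\|Z\|_2 .
$$
Choosing $\epsilon$ to be a small absolute constant gives $\|Z\|_2\lesssim\|D_S\|_2$. The lemma follows, because $\|D_S\|_2\asymp\|(R-R')_S\|_2$ by (A.1). ∎
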